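# Robust, Conjugate and Exactly Calibrated Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and conjugate Gaussian processes (RCGPs) resist outliers while keeping closed form updates. They do so by giving up Bayes' rule, so they have no exact coverage guarantee and no marginal likelihood. We ask whether this is necessary: can a robust Gaussian posterior be a true conditional distribution under the usual Gaussian noise model? For deterministic down-weighting, we prove that only the prior qualifies. With randomisation, the answer is yes. We reveal the data along a Brownian bridge, and stop reading each observation when its coefficient in the posterior mean reaches a threshold. The resulting posterior is robust, has a closed form, and is exactly calibrated for every kernel and sample size. It also has an exact marginal likelihood. Under a condition on the smoothing weights and residuals, arbitrary outliers act as shifts of a fixed multiple of the noise level, whatever the amplitude of the signal. Finally, among calibrated rules with the same coefficient bound, the method discards the smallest effective number of observations, up to a factor that tends to one as the largest leverage tends to zero.

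## 1 Introduction

Gaussian process (GP) regression is popular largely because its posterior is both explicit and exact. If the model is right, a 95% credible set contains the latent function with probability 95%, and hyperparameters can be learned from a marginal likelihood. If even one observation is wrong, however, the posterior mean can move arbitrarily far.

Altamirano et al. (2024) showed that this sensitivity can be removed without losing closed forms. Their RCGP inflates the noise variance of suspicious observations and adjusts their values. They point out that this cannot be read as a new noise model, because the variances depend on the responses. They also find that the associated pseudo marginal likelihood is unusable, that no posterior over hyperparameters is available, and that performance depends on a good prior mean.

This suggests a question. *Can noise variances be chosen from the responses, robustly, in such a way that treating them as fixed is exactly correct?*

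**Existing Work.** Three lines of research come close. The first uses heavy-tailed likelihoods (Jylänki et al., 2011), which are Bayesian for a different model and are not conjugate. The second keeps the Gaussian model and conditions on a robust summary of the data (Lewis et al., 2021; Luciano et al., 2024). This is calibrated in the sense we use, but the posterior requires Markov chain Monte Carlo.

The third keeps conjugacy and improves the weights. Laplante et al. (2025) centre them at a filtering prediction, prove that influence is bounded, and assess coverage empirically. Ament et al. (2024) learn one noise variance per observation. Ezzerg et al. (2025) give the weights a plateau, so that the RCGP equals the standard GP with high probability on clean data. With a fixed centre, this plateau must cover the range of the latent function. None of the methods in this third line is claimed to be an exact conditional distribution.

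Our construction borrows several known tools. Adding Gaussian noise to make a data-dependent choice tractable is the basis of data fission (Rasines and Young, 2023; Leiner et al., 2025). Whitehouse et al. (2022) remove such noise along a Brownian path for differential privacy, and show that the likelihood at a stopping time depends only on the last value seen. That mechanism has one clock, so in our setting a single gross outlier would stop all learning. We instead freeze coordinates one by one at the faces of a cube, as in the discrepancy algorithm of Lovett and Meka (2015). The evolving posterior is a stochastic localisation process (Eldan, 2013), and its exactness is an instance of ignorable coarsening (Heitjan and Rubin, 1991).

**Contributions.** We first show that no deterministic down-weighting rule is both robust and calibrated, unless it ignores the data [Proposition 3.1]. We then introduce the *stopped GP*. To our knowledge, it is the first GP posterior that is robust, conjugate and exactly calibrated under the Gaussian model, and it comes with a true marginal likelihood [Proposition 3.2]. Its sensitivity to outliers is governed by the residuals of the fit rather than by distances from the prior mean [Proposition 3.3]. We determine how much information calibration and bounded coefficients must cost, with a sharp constant [Proposition 3.4]. Finally, we bound its error under contamination at a threshold that need not grow with the sample size [Proposition 3.5].

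Section 2 fixes notation, Section 3 presents the method and results, and Section 4 works through examples. All proofs are in Appendix A.

## 2 Background

**Gaussian Processes.** Let $y_i=f(x_i)+\varepsilon_i$ for $i\in[n]=\{1,\dots,n\}$, with fixed inputs, $f\sim\mathcal{GP}(m,k)$, and independent errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. We call this the *working model*. Write $\mathbf y,\mathbf f,\mathbf m$ for the vectors of values at the inputs and $K$ for the kernel matrix. Kernel matrices are invertible unless stated otherwise. Put

$$C=K+\sigma^2I,\qquad Q=C^{-1},\qquad H=KQ=I-\sigma^2Q .$$

The standard posterior of $\mathbf f$ has mean $\mu^{\rm GP}=\mathbf m+H(\mathbf y-\mathbf m)$ and covariance $\Sigma^{\rm GP}=\sigma^2H$. For $A\subseteq[n]$, let $Q_A$ be the inverse of the block $C_{AA}$, padded with zeros to size $n\times n$. Replacing $Q$ by $Q_A$ in $\mathbf m+KQ(\mathbf y-\mathbf m)$ and $K-KQK$ gives the posterior based on the observations in $A$.

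Our bounds use three summaries of the smoothing matrix $H$:

$$\rho(S)=\max_i\sum_{j\in S}|H_{ij}|,\qquad \Lambda=\rho([n]),\qquad h=\max_iH_{ii}.$$

Thus $\rho(S)$ is the largest total weight that a fitted value gives to the observations in $S$, and $h$ is the largest leverage. Since $H\succeq0$, we have $|H_{ij}|\le h$ and $\rho(S)\le|S|h$.

**Robustness and Calibration.** A *Gaussian rule* is a measurable map from $\mathbf y$, and possibly an independent random seed, to a distribution $\mathcal N(\mu,\Sigma)$ for $\mathbf f$ with $\Sigma\succ0$. If contaminated data $\mathbf y^c$ and the same seed give $(\mu^c,\Sigma^c)$, the posterior influence function is

$$\operatorname{PIF}(\mathbf y^c,\mathbf y)=\operatorname{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu^c,\Sigma^c)\big).$$

Following Altamirano et al. (2024), a rule is *robust* if, for every $\mathbf y$, the PIF stays bounded as any one observation ranges over $\mathbb R$. We call it *calibrated* if, under the working model,

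$$\mathbf f\mid(\mu,\Sigma)\sim\mathcal N(\mu,\Sigma).$$

Every credible set of a calibrated rule has exactly its nominal coverage under the model, even conditionally on the reported posterior. The standard GP is calibrated and not robust. Reporting the prior is both, but learns nothing.

## 3 Methodology

We first show why a new kind of update is needed. We then construct it and establish its exactness, robustness and efficiency.

**Why Weights Are Not Enough.** Say that a rule is *down-weighting* if the range of $(\Sigma^{\rm GP})^{-1}-\Sigma^{-1}$ is always spanned by coordinate vectors. This holds whenever $\Sigma^{-1}-K^{-1}$ is diagonal. The diagonal and the mean may depend on all the data in any way. For a fixed kernel, the class therefore contains RCGPs with any weighting function, their sequentially centred versions, outlier removal and relevance pursuit.

**Proposition 3.1.** *A deterministic down-weighting rule that is robust and calibrated returns $\mathcal N(\mathbf m,K)$ for almost every $\mathbf y$.*

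The rule we construct is also down-weighting. It escapes Proposition 3.1 only because it is randomised.

**The Stopped GP.** Fix the working model and a threshold $c>0$ before seeing $\mathbf y$. Simulate an independent Brownian bridge $Z$ in $\mathbb R^n$ with $\operatorname{Cov}(Z_s,Z_t)=(\min(s,t)-st)\,C$, and set

$$W_t=t(\mathbf y-\mathbf m)+Z_t,\qquad 0\le t\le1 .$$

Then $\mathbf m+W_t/t$ is a noisy copy of $\mathbf y$ that becomes exact at $t=1$. We use it to build the coefficients of the posterior mean:

$$\alpha(0)=0,\qquad d\alpha(t)=Q_{A(t)}\,dW_t,\qquad A(t)=\{i:|\alpha_i(t)|<c/\sigma\}. \tag{1}$$

The rows of $Q_A$ outside $A$ vanish, so a coefficient that reaches $\pm c/\sigma$ stays there. We say that its observation is *frozen*. There are thus at most $n+1$ stages $[t_l,t_{l+1})$, with $t_0=0$ and decreasing active sets $A_l$. On stage $l$, equation (1) simply means $\alpha(t)=\alpha(t_l)+Q_{A_l}(W_t-W_{t_l})$.

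The stopped GP reports

$$\mu=\mathbf m+K\alpha(1),\qquad \Sigma=K-K\bar QK,\qquad\text{where }\ \bar Q=\sum_l(t_{l+1}-t_l)\,Q_{A_l}. \tag{2}$$

Its covariance is an average of standard GP covariances on nested subsets of the data. Since $t_1Q\preceq\bar Q\preceq Q$ and $t_1>0$, we can define

$$\Omega=\bar Q^{-1}-C\succeq0,\qquad \tilde{\mathbf y}=\mathbf m+\bar Q^{-1}\alpha(1).$$

Then (2) is ordinary GP regression on the data $\tilde{\mathbf y}$ with noise covariance $\sigma^2I+\Omega$. If observation $i$ is never frozen, then $\tilde y_i=y_i$ and the $i$th row of $\Omega$ is zero.

With $Z=0$, the path would be least angle regression (Efron et al., 2004) for the mean-shift outlier model (She and Owen, 2011). The bridge is what allows $\Omega$ to be treated as fixed, although it depends on $\mathbf y$. This remains true when the working hyperparameters are wrong.

**Proposition 3.2.** *Suppose the data come from any GP regression model $(m_\theta,k_\theta,\sigma_\theta^2)$ with $\sigma_\theta>0$. Let $C_\theta=K_\theta+\sigma_\theta^2I$ and $\mathbf k_\theta(x)=(k_\theta(x,x_i))_{i\le n}$.*

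*(a) Conditionally on the path $\alpha$, the function $f$ is a GP with mean and covariance*

$$\mu_\theta(x)=m_\theta(x)+\mathbf k_\theta(x)^\top(C_\theta+\Omega)^{-1}(\tilde{\mathbf y}-\mathbf m_\theta),$$

$$\Sigma_\theta(x,x')=k_\theta(x,x')-\mathbf k_\theta(x)^\top(C_\theta+\Omega)^{-1}\mathbf k_\theta(x').$$

*In particular, the stopped GP is calibrated.*

*(b) Relative to its law under the working model, the path $\alpha$ has density*

$$L(\theta)=\frac{\mathcal N(\tilde{\mathbf y};\mathbf m_\theta,C_\theta+\Omega)}{\mathcal N(\tilde{\mathbf y};\mathbf m,C+\Omega)} .$$

**Hyperparameters and Computation.** By part (b), a prior $\pi$ on the mean, kernel and noise parameters has the exact posterior

$$\pi(\theta\mid\alpha)\propto\pi(\theta)\,\mathcal N(\tilde{\mathbf y};\mathbf m_\theta,C_\theta+\Omega).$$

The path is simulated once, and $(\tilde{\mathbf y},\Omega)$ is reused for every $\theta$.

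Freezing index $j$ is the rank-one update $Q_{A\setminus j}=Q_A-Q_Ae_je_j^\top Q_A/(Q_A)_{jj}$. Given the freezing times and the values of $W$ at those times, the linear algebra therefore costs $O(n^3)$. One can also check the thresholds only on a grid of $N$ times, at total cost $O(n^3+Nn^2)$. Proposition 3.2 then holds with no discretisation error, but a coefficient can overshoot its threshold by one step. The remaining results concern the continuous rule (1).

**Robustness.** Whatever the data, $|\alpha_i(1)|\le c/\sigma$. The same bound holds for the coefficients of kernel regression with the loss of Huber (1964) at threshold $c$. It gives part (a) below. Part (b) describes what outliers actually do.

**Proposition 3.3.** *(a) For each $\theta$, both $|\log L(\theta)|$ and the PIF of the posterior in Proposition 3.2 are bounded, uniformly over all data sets and all bridge paths.*

*(b) Fix any $\mathbf y$ and $Z$, and let $a=\sigma\max_t\|QW_t\|_\infty$. Let $O\subseteq[n]$ satisfy*

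$$a<(1-2\rho(O))\,c. \tag{3}$$

*Then on $\mathbf y$ the stopped GP equals the standard GP. On any $\mathbf y^c$ that agrees with $\mathbf y$ outside $O$, no index outside $O$ is frozen. The posterior mean on $\mathbf y^c$ is the standard GP mean for data $\mathbf y+g$, where $g$ is supported on $O$ and $\|g\|_\infty\le2c\sigma$. Moreover,*

$$\|\mu^c-\mu^{\rm GP}\|_\infty\le2c\sigma\rho(O),\qquad \operatorname{PIF}(\mathbf y^c,\mathbf y)\le\big(2c^2+\tfrac12\rho(O)\big)\,|O|\,\rho(O).$$

*For fixed $\mathbf y$, with probability at least $1-\eta$ over $Z$,*

$$a\le\sigma^{-1}\|\mathbf y-\mu^{\rm GP}\|_\infty+\sqrt{\tfrac12\log(2n/\eta)} .$$

The conclusions drawn from (3) are deterministic, so the outliers may be chosen with knowledge of both the data and the bridge. The threshold only has to dominate the standardised residuals of the clean fit and the bridge noise. It does not have to cover the distance from $f$ to $m$. Outliers that lie close to the prior mean, a known failure case for RCGPs, are covered like any others.

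**The Cost of Calibration.** We measure the information that a calibrated rule gives up by

$$\Delta=\operatorname{Tr}\big[(K-\Sigma^{\rm GP})^{-1}(\Sigma-\Sigma^{\rm GP})\big].$$

This compares its extra variance with the variance reduction achieved by the standard GP. Deleting $r$ fixed observations gives $\Delta=r$, so $\Delta$ is an effective number of discarded observations.

Let $T_c$ be the time at which a standard Brownian motion leaves $(-c,c)$, and put

$$\psi(c)=\mathbb E(1-T_c)_+,\qquad c_j=c/\sqrt{1-H_{jj}} .$$

**Proposition 3.4.** *Under the working model, the stopped GP satisfies*

$$\mathbb E\Delta\le\sum_{j=1}^n\psi(c_j)\le n\psi(c).$$

*Conversely, every calibrated Gaussian rule with $\|K^{-1}(\mu-\mathbf m)\|_\infty\le c/\sigma$ almost surely satisfies*

$$\mathbb E\Delta\ge\sum_{j=1}^n(1-H_{jj})\,\psi(c_j).$$

The lower bound allows any randomisation and any form of covariance. The stopped GP is therefore optimal for this loss up to the factor $1/(1-h)$, for every kernel, design and threshold.

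**Accuracy at a Fixed Threshold.** For Gaussian errors, condition (3) typically needs $c$ of order $\sqrt{\log n}$. With a smaller threshold, some clean observations are frozen too. The next result shows that this does not start a cascade.

**Proposition 3.5.** *Let the working model hold, except that the errors on a fixed set $O$ have an arbitrary joint law, independent of $f$ and the other errors. Suppose $\rho(O)<1/4$ and, for some $\eta\in(0,1/2)$,*

$$\delta:=\rho(O)+4\Lambda\exp\!\big(-\tfrac12(1-4\rho(O))^2c^2\big)+h\log(n/\eta)\le\tfrac12 .$$

*Then with probability at least $1-2\eta$, we have $\Sigma^{\rm GP}\preceq\Sigma\preceq\Sigma^{\rm GP}/(1-\delta)$ and, for all $i$,*

$$|\mu_i-f(x_i)|\le\sqrt{\frac{2\,\Sigma^{\rm GP}_{ii}\log(2n/\eta)}{1-\delta}}+4c\sigma\rho(O).$$

Up to the factor $(1-\delta)^{-1/2}$, the first term is the usual simultaneous error bound for a standard GP on clean data. The second is proportional to the smoothing weight on the outliers and does not depend on their size.

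## 4 Examples

The following examples are analytic.

**One Frozen Observation.** Suppose only $j$ is frozen, at time $\tau$. Let $\hat y_{-j}$ and $s_j^2=1/Q_{jj}$ be its leave-one-out predictive mean and variance. The Sherman–Morrison formula gives

$$\Omega=\frac{1-\tau}{\tau}\,s_j^2\,e_je_j^\top,\qquad \tilde y_j=\hat y_{-j}\pm\frac{c\,s_j^2}{\sigma\tau}.$$

The freezing time acts as a weight, inversely proportional to the distance of $\tilde y_j$ from its leave-one-out prediction.

**Choosing the Threshold.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By the reflection principle,

$$\psi(c)\le4\int_0^1\Phi(-c/\sqrt t)\,dt=4\big[(1+c^2)\Phi(-c)-c\,\phi(c)\big].$$

Proposition 3.4 then gives the following bounds for every kernel and design.

| Threshold $c$ | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|
| $\mathbb E\Delta/n$ is at most | 9.2% | 2.4% | 0.48% | 0.082% |

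**A Poor Prior Mean.** Take the constant kernel $k=v^2$, so that $f$ is a scalar. Here $K$ is singular, but Proposition 3.5 and the statements about means in Proposition 3.3(b) do not need invertibility. All entries of $H$ equal $v^2/(nv^2+\sigma^2)\le1/n$, so a fraction $q$ of outliers has $\rho(O)\le q$.

If $q<1/2$ and $c>a/(1-2q)$, any such outliers move the mean by at most $2c\sigma q$. In the setting of Proposition 3.5, take $c=4$, $q\le0.1$ and $\log(n/\eta)\le n/6$. With probability at least $1-2\eta$,

$$|\mu-f|\le2\sigma\sqrt{\log(2n/\eta)/n}+16\,\sigma q,$$

whatever the prior scale $v$.

Compare an RCGP whose squared weight, normalised to $u(y)\in(0,1]$, has a bounded derivative and attains its maximum $1$ at $m$. This includes the inverse multiquadric and plateau weights centred at $m$. Place the outliers at $m$. For $Y\sim\mathcal N(f,\sigma^2)$, Stein's identity gives $\mathbb E[u(Y)(Y-f)-\sigma^2u'(Y)]=0$. As $n\to\infty$, the error of the RCGP mean therefore tends to

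$$\frac{q\,|f-m|}{q+(1-q)\,\mathbb Eu(Y)}\ \ge\ q\,|f-m|,$$

for every width of the weighting function.

**Scattered Outliers.** If each index is corrupted independently with probability $q$, Lemma A.2 gives $\rho(O)\le2q\Lambda+h\log(n/\eta)$ with probability at least $1-\eta$. For designs with bounded $\Lambda$ and $h\log n\to0$, a constant threshold thus tolerates a constant fraction of scattered outliers.

## 5 Conclusion

Robustness and conjugacy do not require leaving Bayesian inference. Deterministic weights cannot be exactly calibrated, but weights obtained by stopping a Brownian bridge can. They give an exact posterior for the function and its hyperparameters, at a nearly minimal cost in discarded observations.

**Limitations and future work.** The output is random, and two runs can differ once an observation is frozen. Exact calibration holds under Gaussian errors; under contamination, we prove influence and error bounds instead. The working model must be fixed in advance or fitted on independent data. A poor choice preserves exactness but can discard more information. The optimality in Proposition 3.4 concerns the loss $\Delta$, and we do not claim it for each prediction separately. Proposition 3.5 needs outlying errors that are independent of $f$, whereas arbitrary outliers need the larger threshold in (3). Finally, we have not bounded the cost of locating the continuous freezing times or evaluated the method empirically.

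# Supplementary Materials

## Notation

Let $I_S$ be the diagonal projection onto the coordinates in $S$, and let $|M|$ denote entrywise absolute values. The matrices $C^{1/2}Q_AC^{1/2}$ are orthogonal projections of rank $|A|$ that increase with $A$. For $R\subseteq A$ and $i\in A$,

$$Q_RCQ_A=Q_R,\qquad Q_ACe_i=e_i,\qquad Q_R\preceq Q_A\preceq Q\preceq\sigma^{-2}I. \tag{4}$$

In particular, $(C\alpha(t))_i=(W_t)_i$ up to and including the time at which $i$ is frozen.

Write $\Sigma_A=K-KQ_AK$, and let $S=[n]\setminus A$. Then

$$\Sigma_A^{-1}=(\Sigma^{\rm GP})^{-1}-\sigma^{-2}I_S,\qquad H^{1/2}I_SH^{1/2}\preceq\rho(S)I. \tag{5}$$

The inequality holds because the nonzero eigenvalues of its left side are those of $H_{SS}$, whose absolute row sums are at most $\rho(S)$. If $\rho(S)<1$, it follows that

$$\Sigma_A\preceq\frac{\Sigma^{\rm GP}}{1-\rho(S)},\qquad \Sigma_A=\sigma^2\sum_{p\ge0}(HI_S)^pH. \tag{6}$$

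By continuity, (6) also holds for singular $K$.

We use two standard facts about a continuous real martingale $M$ with $M_0=0$ (Revuz and Yor, 1999). First, $M_t=B_{\langle M\rangle_t}$ for a Brownian motion $B$ on a possibly enlarged space. Second, $\exp(\lambda M-\lambda^2\langle M\rangle/2)$ is a supermartingale, so that

$$\mathbb P\big(M_1\ge z\sqrt v,\ \langle M\rangle_1\le v\big)\le e^{-z^2/2}\qquad(z,v>0). \tag{7}$$

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

**Lemma A.1.** *For a calibrated rule, almost surely $\Sigma^{\rm GP}\preceq\Sigma\preceq K$ and $\mathbf y\mid(\mu,\Sigma)\sim\mathcal N(\hat{\mathbf y},V)$, where*

$$\hat{\mathbf y}=\mathbf m+H^{-1}(\mu-\mathbf m),\qquad V=H^{-1}(\Sigma-\Sigma^{\rm GP})H^{-1}.$$

*Proof.* We have $\mathbf f-\mathbf m=H(\mathbf y-\mathbf m)+\zeta$, where $\zeta\sim\mathcal N(0,\Sigma^{\rm GP})$ is independent of $\mathbf y$ and the seed. Divide the conditional characteristic function of $\mathbf f$ by the characteristic function of $\zeta$. This gives the stated law, and $V\succeq0$ because characteristic functions are bounded.

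Next, for $u\in\mathbb R^n$, calibration gives

$$e^{\lambda^2u^\top Ku/2}=\mathbb E\cosh\big(\lambda u^\top(\mathbf f-\mathbf m)\big)\ge\mathbb E\,e^{\lambda^2u^\top\Sigma u/2}.$$

Letting $\lambda\to\infty$ for each rational $u$ shows that $\Sigma\preceq K$. ∎

Now let $T(\mathbf y)=(\mu,\Sigma)$ be deterministic, down-weighting, robust and calibrated. Put $\Gamma=(\Sigma^{\rm GP})^{-1}-\Sigma^{-1}\succeq0$. Since $H^{-1}=\sigma^2(\Sigma^{-1}+\Gamma)$, expanding gives

$$V=\sigma^4(\Gamma+\Gamma\Sigma\Gamma).$$

So $V$ and $\Gamma$ have the same range, which is spanned by $\{e_j:j\in J\}$ for a set $J$ determined by $T$.

Fix $j$ and let $G=\{\mathbf y:j\in J\}$. The conditional law of $\mathbf y$ given $T$ is concentrated on the corresponding level set of $T$. When $j\in J$, this Gaussian law has the same null sets as its translates by $\pm e_j$. Hence $T(\mathbf y\pm e_j)=T(\mathbf y)$ for almost every $\mathbf y\in G$. Up to Lebesgue null sets, both $G$ and its complement are therefore invariant under integer translations along $e_j$.

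Outside $G$ we have $V_{jj}=0$, so $\hat y_j=y_j$ almost everywhere. For almost every $\mathbf y\notin G$ and all integers $r$, it follows that $\hat y_j(\mathbf y+re_j)=y_j+r$ and $\Sigma(\mathbf y+re_j)\preceq K$. The means $\mu^c=\mu(\mathbf y+re_j)$ are then unbounded, while

$$\operatorname{PIF}(\mathbf y+re_j,\mathbf y)\ge\tfrac12(\mu^c-\mu)^\top K^{-1}(\mu^c-\mu).$$

Robustness thus forces the complement of $G$ to be null.

This holds for every $j$, so $V\succ0$ almost surely. Some level set of $T$ then carries a nondegenerate Gaussian law, so its complement is Lebesgue null. Hence $T$ is almost everywhere constant, and calibration makes it the prior. ∎

### A.2 Proof of Proposition 3.2

**The working model.** Here $\operatorname{Cov}(W_s,W_t)=\min(s,t)\,C$, so $W$ is a Brownian motion. Extend it beyond time $1$, and let $(\mathcal F_t)$ be its filtration. Add stages of length zero at time $1$ so that there are exactly $n+1$. Define

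$$U_l=(I-CQ_{A_l})(W_{t_{l+1}}-W_{t_l}),\qquad V_l=(t_{l+1}-t_l)(C-CQ_{A_l}C).$$

Then $\mathbf y-\mathbf m=C\alpha(1)+\sum_lU_l$. Let $\mathcal G_l$ be generated by $t_l$ and the path of $\alpha$ up to $t_l$.

By the strong Markov property, $W'=W_{t_l+\cdot}-W_{t_l}$ is a Brownian motion independent of $\mathcal F_{t_l}$. Given $\mathcal F_{t_l}$, the processes $Q_{A_l}W'$ and $(I-CQ_{A_l})W'$ are independent, because $Q_AC(I-Q_AC)=0$ by (4). The second has covariance $C-CQ_{A_l}C$ per unit time. The length of stage $l$ and the path of $\alpha$ during it are determined by $\mathcal G_l$ and the first. Consequently:

1. Given $\mathcal F_{t_l}$ and $\mathcal G_{l+1}$, we have $U_l\sim\mathcal N(0,V_l)$.
2. If $\xi$ is bounded and $\mathcal G_{l+1}$-measurable, then $\mathbb E[\xi\mid\mathcal F_{t_l}]$ is $\mathcal G_l$-measurable.

Fix $u\in\mathbb R^n$ and let $M_l=\prod_{s<l}\exp(\mathrm i\,u^\top U_s+\frac12u^\top V_su)$, which is bounded and $\mathcal F_{t_l}$-measurable. We claim that $\mathbb E[\xi M_l]=\mathbb E\xi$ for every bounded $\mathcal G_l$-measurable $\xi$. This is clear for $l=0$. For $\mathcal G_{l+1}$-measurable $\xi$, fact 1, followed by fact 2 and the induction hypothesis, gives

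$$\mathbb E[\xi M_{l+1}]=\mathbb E[\xi M_l]=\mathbb E\big[\mathbb E[\xi\mid\mathcal F_{t_l}]\,M_l\big]=\mathbb E\xi .$$

The sum $\sum_lV_l=C-C\bar QC$ is a function of the path $\alpha$. Taking $l=n+1$ therefore identifies the conditional characteristic function, and

$$\mathbf y\mid\alpha\ \sim\ \mathcal N\big(\mathbf m+C\alpha(1),\ C-C\bar QC\big). \tag{8}$$

The null space of this covariance is spanned by the coordinates that are active throughout $[0,1)$. By the identity for $V$ in Appendix A.1, the stopped GP is down-weighting. The argument for (8) is unchanged if thresholds are checked on a grid.

**Other models.** Let $p_\theta$ be the density of $\mathcal N(\mathbf m_\theta,C_\theta)$, and define

$$\nu_\theta=\mathcal N\big(\mathbf m_\theta+C_\theta(C_\theta+\Omega)^{-1}(\tilde{\mathbf y}-\mathbf m_\theta),\ \ C_\theta-C_\theta(C_\theta+\Omega)^{-1}C_\theta\big).$$

The Gaussian product formula states that

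$$p_\theta(u)\,\mathcal N(du;\tilde{\mathbf y},\Omega)=\mathcal N(\tilde{\mathbf y};\mathbf m_\theta,C_\theta+\Omega)\,\nu_\theta(du).$$

It extends to singular $\Omega$ by taking weak limits. Write $p_0$ and $\nu_0$ for the same objects under the working model. Since $(C+\Omega)^{-1}=\bar Q$, the law in (8) is $\nu_0$. Applying the product formula to both models gives $(p_\theta/p_0)\,\nu_0=L(\theta)\,\nu_\theta$.

The bridge is independent of $\mathbf y$ and has the same law under both models. Hence, for bounded measurable $\xi$ and $\varphi$,

$$\mathbb E_\theta[\xi(\alpha)\varphi(\mathbf y)]=\mathbb E_0\Big[\xi(\alpha)\varphi(\mathbf y)\frac{p_\theta(\mathbf y)}{p_0(\mathbf y)}\Big]=\mathbb E_0\Big[\xi(\alpha)\,L(\theta)\int\varphi\,d\nu_\theta\Big].$$

Taking $\varphi=1$ proves (b). General $\varphi$ then shows that $\mathbf y\mid\alpha\sim\nu_\theta$ under model $\theta$.

Finally, $f(x)$ equals $m_\theta(x)+\mathbf k_\theta(x)^\top C_\theta^{-1}(\mathbf y-\mathbf m_\theta)$ plus a centred GP that is independent of $(\mathbf y,Z)$. That GP has covariance $k_\theta(x,x')-\mathbf k_\theta(x)^\top C_\theta^{-1}\mathbf k_\theta(x')$. Integrating over $\mathbf y\sim\nu_\theta$ proves (a). ∎

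### A.3 Proof of Proposition 3.3

**Part (a).** Write $\alpha=\alpha(1)$, $d=\mathbf m-\mathbf m_\theta$ and $\alpha_\theta=(C_\theta+\Omega)^{-1}(\tilde{\mathbf y}-\mathbf m_\theta)$. Since $\tilde{\mathbf y}-\mathbf m=(C+\Omega)\alpha$,

$$\alpha_\theta=\alpha+(C_\theta+\Omega)^{-1}\big((C-C_\theta)\alpha+d\big).$$

This is uniformly bounded, because $\|\alpha\|_\infty\le c/\sigma$ and $(C_\theta+\Omega)^{-1}\preceq C_\theta^{-1}$. The posterior mean $\mathbf m_\theta+K_\theta\alpha_\theta$ thus lies in a fixed compact set. The covariance lies between the positive definite matrices $K_\theta-K_\theta C_\theta^{-1}K_\theta$ and $K_\theta$. The KL divergence is bounded on such pairs.

Direct expansion gives

$$-2\log L(\theta)=\alpha^\top(C-C_\theta)\alpha_\theta+d^\top(\alpha+\alpha_\theta)+\log\frac{\det(C_\theta+\Omega)}{\det(C+\Omega)}.$$

The first two terms are bounded. Choose $\lambda\ge1$ with $\lambda^{-1}C\preceq C_\theta\preceq\lambda C$. The last term is then at most $n\log\lambda$ in absolute value.

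**Part (b).** Write $\rho=\rho(O)$, and note that (3) implies $\rho<1/2$ and $a<c$. On $\mathbf y$, we therefore have $\alpha(t)=QW_t$ throughout, and the output is the standard GP.

Let $\alpha^c$ be the path on $\mathbf y^c$. Take any $t\le1$ up to and including the first time at which an index outside $O$ is frozen. By (4), the vector $g(t)=C\alpha^c(t)-W_t$ is supported on $O$. Also,

$$\sigma^2\alpha^c(t)-\sigma^2QW_t=g(t)-Hg(t),\qquad \|Hg(t)\|_\infty\le\rho\|g(t)\|_\infty .$$

It follows that $\|g(t)\|_\infty\le\sigma(c+a)/(1-\rho)\le2c\sigma$. For $i\notin O$, the same identity and (3) give

$$\sigma|\alpha^c_i(t)|\le a+\frac{\rho(c+a)}{1-\rho}=\frac{a+\rho c}{1-\rho}<c.$$

So no index outside $O$ is ever frozen. With $g=g(1)$, we obtain $\alpha^c(1)=Q(\mathbf y+g-\mathbf m)$ and $\mu^c-\mu^{\rm GP}=Hg$. This proves the claims about the mean.

Every active set contains $[n]\setminus O$, so $\Sigma^{\rm GP}\preceq\Sigma^c\preceq\Sigma_{[n]\setminus O}$. By (5), the eigenvalues of $(\Sigma^c)^{-1}\Sigma^{\rm GP}$ are $1-\gamma_i$ with $\gamma_i\in[0,\rho]$, and at most $|O|$ of the $\gamma_i$ are nonzero. Using $-\gamma-\log(1-\gamma)\le\gamma^2$ on $[0,1/2]$,

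$$\operatorname{PIF}\le\frac12\sum_i\gamma_i^2+\frac{g^\top Hg}{2\sigma^2}\le\frac12|O|\rho^2+2c^2|O|\rho .$$

Finally, $\sigma QW_t=t(\mathbf y-\mu^{\rm GP})/\sigma+\sigma QZ_t$. Each coordinate of $\sigma QZ$ is a standard Brownian bridge multiplied by $\sigma\sqrt{Q_{ii}}\le1$. Its largest absolute value exceeds $z$ with probability at most $2e^{-2z^2}$. A union bound gives the claim about $a$. ∎

### A.4 Proof of Proposition 3.4

**Upper bound.** Let $\tau_j$ be the freezing time of $j$, with $\tau_j=1$ if it is never frozen. Since $K-\Sigma^{\rm GP}=KQK$ and $\operatorname{Tr}(CQ_A)=|A|$,

$$\Delta=\operatorname{Tr}\big(C(Q-\bar Q)\big)=\sum_j(1-\tau_j).$$

The martingale $M=\alpha_j/\sqrt{Q_{jj}}$ has $\langle M\rangle_t\le t$ by (4). As $\sigma^2Q_{jj}=1-H_{jj}$, index $j$ is frozen when $|M|$ reaches $c_j$. Write $M_t=B_{\langle M\rangle_t}$. If $\tau_j<1$, then $B$ has left $(-c_j,c_j)$ by time $\langle M\rangle_{\tau_j}\le\tau_j$. Hence $\mathbb E(1-\tau_j)\le\psi(c_j)\le\psi(c)$.

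**Lower bound.** We first prove a scalar statement. Suppose that $\xi\sim\mathcal N(0,1)$ and $\xi\mid(X,U)\sim\mathcal N(X,U)$, with $|X|\le b$. We claim that $\mathbb EU\ge\psi(b)$.

For $|x|\le b$ and $u\ge0$, let $\Psi(x,u)=\mathbb E_x(u-T_b)_+$, where the Brownian motion $B$ starts at $x$. Then $\Psi(x,u)\le u$ and $\Psi(0,1)=\psi(b)$. On $[-b,b]$ we have the absolutely convergent Fourier series

$$b^2-x^2=\sum_{r\ge0}a_r\cos(\omega_rx),\qquad \omega_r=\frac{(2r+1)\pi}{2b},\qquad a_r=\frac{4(-1)^r}{b\,\omega_r^3}.$$

Apply optional stopping at $\min(T_b,u)$ to $B_t^2-t$ and to $e^{\omega_r^2t/2}\cos(\omega_rB_t)$. The latter martingale vanishes at $T_b$, so

$$\Psi(x,u)=u+x^2-b^2+\sum_ra_r\cos(\omega_rx)\,e^{-\omega_r^2u/2}.$$

The assumptions on $\xi$ give

$$\mathbb E[U+X^2]=\mathbb E\xi^2=1,\qquad \mathbb E\big[\cos(\omega X)e^{-\omega^2U/2}\big]=\mathbb E\cos(\omega\xi)=e^{-\omega^2/2}.$$

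Therefore $\mathbb EU\ge\mathbb E\Psi(X,U)=\Psi(0,1)$, as claimed.

Now take a calibrated rule with the stated coefficient bound, and let $V$ be as in Lemma A.1. Given the output, $Q(\mathbf y-\mathbf m)$ is Gaussian with mean $K^{-1}(\mu-\mathbf m)$ and covariance $QVQ$. Apply the scalar statement to $\xi=(Q(\mathbf y-\mathbf m))_j/\sqrt{Q_{jj}}$ with $b=c_j$. This gives $\mathbb E(QVQ)_{jj}\ge Q_{jj}\psi(c_j)$.

Since $K-\Sigma^{\rm GP}=HCH$ and $C\succeq\sigma^2I$,

$$\Delta=\operatorname{Tr}(QV)=\operatorname{Tr}(C\,QVQ)\ge\sigma^2\sum_j(QVQ)_{jj}.$$

Taking expectations completes the proof. ∎

### A.5 Proof of Proposition 3.5

We use a Chernoff argument in the style of Panconesi and Srinivasan (1997).

**Lemma A.2.** *Let $G\subseteq[n]$ be random, with $\mathbb P(S\subseteq G)\le p^{|S|}$ for every $S$. Then $\rho(G)\le2p\Lambda+h\log(n/\eta)$ with probability at least $1-\eta$.*

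*Proof.* Fix $i$ and let $w_j=|H_{ij}|/h\in[0,1]$. Expanding the product and using $e^w-1\le2w$ on $[0,1]$,

$$\mathbb E\,e^{\sum_{j\in G}w_j}=\mathbb E\prod_j\big(1+(e^{w_j}-1)1_{\{j\in G\}}\big)\le\prod_j(1+2pw_j)\le e^{2p\Lambda/h}.$$

Apply Markov's inequality and a union bound over $i$. ∎

**A comparison process.** We may take $Z=Z^f+Z^\varepsilon$ for independent bridges with covariance matrices $K$ and $\sigma^2I$. Then $W=F+E$, where

$$F_t=t(\mathbf f-\mathbf m)+Z^f_t,\qquad E_t=t\boldsymbol\varepsilon+Z_t^\varepsilon .$$

The process $F$ and the coordinates of $E$ outside $O$ are independent Brownian motions. They are jointly independent of the whole path of $E$ on $O$. We use the filtration they generate, with that whole path included at time zero. The active sets are adapted to it.

Let $R_l=A_l\setminus O$ and $S_l=[n]\setminus R_l$. Define $\beta(0)=0$ and $d\beta=Q_{R_l}\,dW$ on stage $l$. This process reads only coordinates outside $O$. Thus $\beta$ and $N=K\beta-F$ are continuous martingales, and on stage $l$,

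$$d\langle\beta\rangle=Q_{R_l}\,dt\preceq\sigma^{-2}I\,dt,\qquad d\langle N\rangle=\Sigma_{R_l}\,dt. \tag{9}$$

With $b(t)=K(\alpha(t)-\beta(t))$, we have $\mu-\mathbf f=N_1+b(1)$.

**A pathwise bound.** For $R=A\setminus O$, equation (4) gives

$$K(Q_A-Q_R)=K(I-Q_RC)Q_A=\Sigma_RI_OQ_A.$$

Indeed, $K(I-Q_RC)e_j$ is zero for $j\in R$ and equals $\Sigma_Re_j$ for $j\in O$. Sum this identity over the stages and then sum by parts. With the convention $\Sigma_{R_{-1}}=0$,

$$b(t_{l+1})=\sum_{s=0}^l(\Sigma_{R_s}-\Sigma_{R_{s-1}})\,I_O\,\big(\alpha(t_{l+1})-\alpha(t_s)\big).$$

Suppose that $\rho(S_l)\le1/2$. By (6), the $(i,j)$ entry of $\sigma^{-2}\Sigma_{R_s}$ is the absolutely convergent sum of all products $H_{ii_1}H_{i_1i_2}\cdots H_{i_pj}$ with $p\ge0$ and $i_1,\dots,i_p\in S_s$. The sets $S_s$ increase, so each product enters at most one of the differences. Entrywise,

$$\sum_{s=0}^l|\Sigma_{R_s}-\Sigma_{R_{s-1}}|\le\sigma^2\sum_{p\ge0}(|H|I_{S_l})^p\,|H| .$$

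Every coordinate of $\alpha(t_{l+1})-\alpha(t_s)$ is at most $2c/\sigma$ in absolute value. Therefore

$$\|b(t_{l+1})\|_\infty\le\frac{2c\sigma\rho(O)}{1-\rho(S_l)}\le4c\sigma\rho(O). \tag{10}$$

**The frozen observations.** Put $c'=(1-4\rho(O))c$ and $G=\{i\notin O:\sigma|\beta_i(1)|\ge c'\}$. If $S\subseteq G$, then $\sigma\sum_{i\in S}\pm\beta_i(1)\ge|S|c'$ for some choice of signs. For each fixed choice, (9) shows that the corresponding martingale has quadratic variation at most $|S|$. By (7),

$$\mathbb P(S\subseteq G)\le\big(2e^{-c'^2/2}\big)^{|S|}.$$

By Lemma A.2, the event $\mathcal E=\{\rho(O)+\rho(G)\le\delta\}$ has probability at least $1-\eta$.

On $\mathcal E$, we show by induction that $S_l\subseteq O\cup G$ at every stage. This holds for $S_0=O$. If it holds at stage $l$, then $\rho(S_l)\le\delta\le1/2$, so (10) applies. Suppose $i\in R_l$ is frozen at time $t_{l+1}$. At that time, (4) gives $(C\alpha)_i=W_i=(C\beta)_i$, and so $\sigma^2(\beta_i-\alpha_i)=b_i$. Hence

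$$\sigma|\beta_i(t_{l+1})|\ge c-4c\rho(O)=c'.$$

The coordinate $\beta_i$ is constant afterwards, so $i\in G$. This completes the induction.

**Conclusion.** On $\mathcal E$, equation (6) gives

$$\Sigma^{\rm GP}\preceq\Sigma_{A_l}\preceq\Sigma_{R_l}\preceq\Sigma^{\rm GP}/(1-\delta)$$

at every stage. Averaging over stages proves the covariance bound. By (9), we also have $\langle N_i\rangle_1\le\Sigma^{\rm GP}_{ii}/(1-\delta)$ on $\mathcal E$, where $N_i$ is the $i$th coordinate process. Apply (7) to each $\pm N_i$ with $z^2=2\log(2n/\eta)$, and take a union bound, which costs a further probability $\eta$. Adding the bound (10) for $b(1)$ gives the stated error bound. ∎
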